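# Keeping Every Evaluation Feasible by Means of a Nonmonotone Look-Ahead: Nearly Tight Bounds for Smooth Convex Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods for inequality constrained optimization spend much of their effort evaluating constraints. We determine, up to logarithmic factors and in high dimension, how many evaluations are needed for smooth convex problems when a strictly feasible point and a curvature bound are known. An evaluation returns the value and gradient of one function, but it must be made at a point that satisfies all $m$ constraints. If $L\ge1$ is the normalized curvature bound, $\varepsilon$ is a small relative accuracy and $K=L/\varepsilon$, the answer for randomized methods is
$$\sqrt{mK}+mK^{1/3}(1+L\varepsilon)^{1/6}.$$
The factor $(1+L\varepsilon)^{1/6}$ is the price of feasibility. It disappears when infeasible evaluations are allowed freely, and it remains when only a small multiple of $\varepsilon^{-2/3}$ of them are allowed. The upper bound is attained by a method that explores the path ahead of its iterates at several depths inside the feasible set, where the objective may be much worse. This nonmonotone behavior is necessary: if $L\varepsilon\ge1$, a feasible method whose evaluation points have nonincreasing objective values needs at least order $m\sqrt K$ evaluations. The algorithm extends to constrained minimax problems.

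**Key words.** constrained optimization, feasibility, nonmonotone methods, oracle complexity, lower bounds, randomized algorithms

**AMS(MOS) subject classifications.** 90C25, 90C60, 65K10

## 1. Introduction

This paper is concerned with the convex program

$$(P)\qquad \min f(x)\quad\text{s.t. } g_j(x)\le0,\ j=1,\dots,m,\quad x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is given explicitly and the smooth functions $f,g_j$ are accessible only through evaluations. If an evaluation is an experiment on a physical system, or a simulation that breaks down outside the feasible set, then every trial point has to be feasible. If $m$ is large, one also wishes to evaluate each constraint as seldom as possible. These aims conflict, since a constraint that has not been evaluated recently may be violated.

Economy in constraint evaluations is an old concern for feasible methods. The superlinearly convergent method of Panier and Tits [11] evaluates the constraints at an auxiliary point in each iteration. Bonnans, Panier, Tits and Zhou [2] eliminated that evaluation near a solution. They combined the nonmonotone line search of [7] with an adaptive estimate of the constant $L$ in

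$$g_j(x+d)\le g_j(x)+\langle\nabla g_j(x),d\rangle+\tfrac L2\|d\|^2, \tag{1.1}$$

so that a curvature bound does the work of an evaluation. Their numerical comparisons count evaluations of individual constraints. We ask how far this count can be reduced over an entire run, and whether nonmonotonicity is essential to reducing it. Unlike [2], we assume convexity, we take $L$ as known, and we study global rather than local behavior.

Normalize $(P)$ so that the radius of $\Omega$, the constraint slacks at the starting point and the bound on the initial optimality gap are one. Let $K=L/\varepsilon$. Call an evaluation of all the functions a *pass*.

When feasibility is not required, $O(\sqrt K)$ passes give accuracy $\varepsilon$ [16]. For minimax problems, Carmon, Jambulapati, Jin and Sidford showed that randomization does better. They proved a lower bound of order $\sqrt{mK}+mK^{1/3}$ evaluations [4], and attained it, up to logarithms, for Lipschitz functions and large $m$ [5]. Their methods take extrapolation steps much longer than those that (1.1) can certify. Methods that do keep every evaluation feasible, such as the moving balls method [1] and the safe methods of [13], [14], examine all the constraints at every step. To our knowledge, no such method has been shown to need fewer than order $m\sqrt K$ evaluations.

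We prove that, in high dimension and up to logarithms, the complexity with feasible evaluations is

$$\mathcal Q=\sqrt{mK}+mK^{1/3}(1+L\varepsilon)^{1/6}\ \asymp\ \sqrt{mK}+mK^{1/3}+mL^{1/2}\varepsilon^{-1/6}. \tag{1.2}$$

The following table puts this result in context.

| Class of methods | Evaluations, up to logarithms | Proved in |
|---|---|---|
| randomized, infeasible evaluations allowed | $\sqrt{mK}+mK^{1/3}$ | Theorem 4.1(i), Proposition 5.1 |
| randomized, all evaluations feasible | $\mathcal Q$ | Theorems 3.5 and 4.1(ii) |
| as above, and monotone ($L\varepsilon\ge1$) | at least $m\sqrt K$ | Theorem 4.2 |
| deterministic | at least $m\sqrt K$ | Theorem 4.1(iii) |

The first row is the benchmark, and the second and third are the main results. When $L\varepsilon\le1$, feasibility costs at most a logarithmic factor. Beyond that threshold it can cost a polynomial factor. For instance, if $L=\varepsilon^{-2}$ and $m\ge1/\varepsilon$, the first three rows give $\varepsilon^{-1}$, $\varepsilon^{-7/6}$ and $\varepsilon^{-3/2}$ evaluations per constraint.

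The idea of the algorithm is as follows. By (1.1), one pass certifies a move of length about $\sqrt{\eta/L}$ if a margin $\eta$ is kept in the linearized constraints. An accelerated proximal method with $N$ iterations makes steps of length about $1/N$. Walking along its path with margin $\varepsilon$ would take $\sqrt K$ passes, and nothing would be saved.

However, the path bends slowly: its second differences average $N^{-3/2}$. Its position $s$ iterations ahead can thus be predicted to within about $s^2N^{-3/2}$. For $s=1,2,4,\dots$ we maintain a feasible point, called a *scout*, near this prediction, with the larger margin $\varepsilon s^2$. Each scout is renewed once in $s$ iterations. It starts from a point supplied by the next coarser scout, and convexity guarantees that this point is feasible. At each level, correcting the predictions then costs $\sqrt{K/N}$ passes, and changing the margin costs $N\sqrt{L\varepsilon}$ passes. The total is about

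$$N+\sqrt{K/N}+N\sqrt{L\varepsilon}$$

passes, and the best choice of $N$ gives the terms of (1.2) that are linear in $m$.

The scouts, and the lower bounds that depend on feasibility, are the new ingredients. The other tools are adapted from earlier work:

- exponential smoothing [10];
- accelerated and contracting proximal iterations [8], [9], [6];
- randomized dual ascent [12], [9];
- sampling by softmax weights within a small ball [4], [5], which builds on [3];
- randomly rotated chains for lower bounds [15], [4].

The algorithm is stated in §2 and analyzed in §3. The lower bounds are in §4, two extensions are in §5, and §6 contains closing comments. Two proofs are deferred to an appendix.

## 2. The algorithm

Let $X$ be the feasible set of $(P)$ and $f^*$ its optimal value. Norms are Euclidean, and $B(p,d)$ is the closed ball with center $p$ and radius $d$. The standing assumptions are these.

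**A1.** The functions $f,g_1,\dots,g_m$ ($m\ge1$) are convex on $\mathbb R^n$ and have $L$-Lipschitz gradients, where $L\ge1$ is known.

**A2.** The set $\Omega$ is compact and convex, and $0\in\Omega\subset B(0,1)$.

**A3.** $g_j(0)\le-1$ for all $j$, and $f(0)-f^*\le1$.

Given a strictly feasible point and a bound on its optimality gap, the normalizations in A2 and A3 are obtained by translation and scaling.

An *evaluation* returns the value and gradient of one of the $m+1$ functions at a point $x\in\Omega$. It is *feasible* if $x\in X$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point of $X$ with $f(x)\le f^*+\varepsilon$. Only evaluations are counted, and convex subproblems built from stored data are solved exactly. The symbol $\tilde O$ hides an absolute constant and a fixed power of $\log(2mL/\varepsilon)$.

Let $\rho=4000$. For a reference value $v$ and a margin $\eta\in(0,1]$, define

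$$H_\eta(x)=\tau\log\Big(\exp\frac{f(x)-v}{\tau}+\sum_{j=1}^m\exp\frac{\rho\,(g_j(x)+\eta)}{\tau}\Big),\qquad \tau=\frac{\eta}{\log(m+2)}.$$

This function is convex, and

$$0\le H_\eta(x)-\max\Big\{f(x)-v,\ \max_j\rho\,(g_j(x)+\eta)\Big\}\le\eta. \tag{2.1}$$

The algorithm uses the following subroutine, which is constructed in the appendix.

**Proposition 2.1.** *Let $W\subset\Omega$ be compact and convex with diameter at most $d$, and let $F=H_\eta+\frac\mu2\|\cdot-p\|^2$ with $\mu>0$ and $p\in\mathbb R^n$. Let $q\in W$ satisfy $F(q)-\min_WF\le\Gamma$, and let $\delta>0$. There is a randomized procedure* LOCAL$(F,W,q,\Gamma,\delta)$, *terminating almost surely, with the following properties.*

*(i) It returns a point $x\in W$ with $F(x)\le\min_WF+\delta$, together with the value $F(x)$.*

*(ii) Each of its evaluation points $x'$ lies in $W$ and satisfies $F(x')\le F(q)+\Gamma/2+\eta$.*

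*(iii) Its expected number of evaluations is at most*
$$E=m+md\sqrt{L/\eta}+\sqrt{mL/\mu}$$
*times an absolute constant and a fixed power of $\log(2+E+(\Gamma+\eta)/\delta)$.*

The algorithm proceeds in stages, each of which divides the error bound by four. Within a stage, $x_k$ is the iterate, $p_{k,s}$ is the prediction of $x_{k+s}$, and $q_{k,s}$ is the corresponding scout.

### Algorithm 2.2

*Data.* $L$, $\varepsilon$.

*Step 0. Initialization.* Set $z=0$ and $\theta=1$.

*Step 1. Start of a stage.* Set $v=f(z)-12\theta$, $x_{-1}=x_0=(1-\theta)z$, and
$$N=32\big\lceil\min\{(L/\theta)^{1/3},\theta^{-2/3}\}\big\rceil,\quad a=\frac{32}N,\quad\lambda=\frac{4\theta}{a^2},\quad\zeta=\min\Big\{\frac14\sqrt{\frac\theta L},\frac{2\theta}{N\lambda}\Big\}.$$
Let $S=\theta^{-1/2}$, which is a power of two. The *levels* are $s=1,2,4,\dots,S$, and level $s$ has margin $\eta_s=\theta s^2$. Perform Steps 2 and 3 for $k=0,\dots,N-1$.

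*Step 2. Renewal of the scouts.* For each level $s$ that divides $k$, in decreasing order, do the following.

  i. Set $p_{k,s}=x_k+s(x_k-x_{k-1})$ and
$$q^0_{k,s}=\begin{cases}0&\text{if }s=S,\\ \tfrac12\big((1-\eta_{2s})x_k+q_{k,2s}\big)&\text{if }s<S\text{ and }2s\text{ divides }k,\\ q_{k-s,2s}&\text{otherwise.}\end{cases}$$
Set $d=\|q^0_{k,s}-p_{k,s}\|+\eta_s$.

  ii. With $F=H_{\eta_s}+2500\,\eta_s\|\cdot-p_{k,s}\|^2/d^2$, compute
$$x=\mathrm{LOCAL}\big(F,\ \Omega\cap B(p_{k,s},d),\ q^0_{k,s},\ 2604\eta_s,\ \eta_s\big).$$

  iii. If $F(x)\le26\eta_s$, set $q_{k,s}=x$ and $d_{k,s}=d$. Otherwise double $d$ and return to ii.

*Step 3. Computation of the next iterate.*

  i. Set $y_k=x_k+(1-a)(x_k-x_{k-1})$. Let $q_k$ be whichever of $x_k$ and $q_{k,1}$ is nearer to $y_k$. Set $d=\sqrt{\theta/L}$.

  ii. With $F=H_\theta+\frac\lambda2\|\cdot-y_k\|^2$, compute
$$x=\mathrm{LOCAL}\big(F,\ \Omega\cap B(q_k,d),\ q_k,\ 48\theta,\ \lambda\zeta^2/2\big).$$

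  iii. If $\|x-q_k\|\le d/2$, set $x_{k+1}=x$ and $d_k=d$. Otherwise double $d$ and return to ii.

*Step 4. Updates.* Replace $z$ by the point among $x_0,\dots,x_N$ with the least value of $H_\theta$. If $3\theta\le\varepsilon$, return $z$. Otherwise divide $\theta$ by $4$ and go to Step 1. □

The constants were chosen to keep the proofs short.

## 3. Convergence results

### 3.1. Feasibility and global convergence

**Lemma 3.1.** *Suppose that $v\le f^*$, and let $x\in\Omega$.*

*(i) $H_\eta(x)$ is nonnegative, and it is nondecreasing in $\eta$.*

*(ii) $f(x)\le v+H_\eta(x)$. If $H_\eta(x)\le\rho\eta$, then $x\in X$.*

*(iii) If $x\in X$, then $H_\eta((1-\eta)x)\le f(x)-v+2\eta$.*

*Proof.* Either $x\in X$, so that $f(x)\ge v$, or some $g_j(x)$ is positive. Hence (2.1) gives nonnegativity. Monotonicity holds because $\tau\log\sum_j\exp(b_j/\tau)$ is nondecreasing in $\tau$ and in each $b_j$. Part (ii) follows from (2.1). For (iii), convexity and A3 give $g_j((1-\eta)x)\le-\eta$ and $f((1-\eta)x)\le f(x)+\eta$, and (2.1) applies again. □

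The next lemma is a form of the usual estimate for accelerated proximal iterations [8]. It retains the terms that measure how much the path bends. Its proof is in the appendix.

**Lemma 3.2.** *Let $G$ be convex on a convex set $W$, with minimizer $u$. Let $x_{-1}=x_0\in W$ satisfy $G(x_0)-G(u)\le\Gamma$ and $\|x_0-u\|\le D$. Let $a\in(0,1]$, $\lambda=\Gamma/(aD)^2$ and $y_k=x_k+(1-a)(x_k-x_{k-1})$. Suppose that, for $0\le k<N$, the point $x_{k+1}\in W$ satisfies*

$$G(x_{k+1})+\tfrac\lambda2\|x_{k+1}-y_k\|^2+\tfrac\lambda2\|w-x_{k+1}\|^2\le G(w)+\tfrac\lambda2\|w-y_k\|^2+\tfrac{\Gamma}{2N} \tag{3.1}$$

*both for $w=x_k$ and for $w=(1-a)x_k+au$. Then, for $k\le N$,*

$$G(x_k)+\tfrac\lambda2\|x_k-x_{k-1}\|^2+\tfrac\lambda2\sum_{i<k}\|x_{i+1}-y_i\|^2\le G(x_0)+\tfrac\Gamma2, \tag{3.2}$$

*and this requires (3.1) only at indices less than $k$. Moreover,*
$$\min_{k<N}G(x_k)\le G(u)+\frac{2\Gamma}{aN}.$$

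**Theorem 3.3.** *Under A1–A3, Algorithm 2.2 terminates almost surely, all its evaluations are feasible, and it returns an $\varepsilon$-solution.*

*Proof.* Suppose that a stage starts with $z\in X$ and $f(z)\le f^*+12\theta$, as the first one does. We show that it ends with a feasible point whose error is at most $3\theta$. This provides the hypothesis for the next stage and justifies the stopping rule.

We have $v\le f^*$, and $H_\theta(x_0)\le14\theta$ by Lemma 3.1. We apply Lemma 3.2 with $G=H_\theta$, $W=\Omega$, $\Gamma=16\theta$ and $D=2$. Assume inductively that (3.1) holds at all indices less than $k$. Then

$$H_\theta(x_k)+\tfrac\lambda2\|x_k-x_{k-1}\|^2+\tfrac\lambda2\sum_{i<k}\|x_{i+1}-y_i\|^2\le22\theta. \tag{3.3}$$

By Lemma 3.1, $x_k$ is feasible and

$$H_\eta((1-\eta)x_k)\le24\eta\qquad(\theta\le\eta\le1). \tag{3.4}$$

*Step 2.* Every scout accepted at level $s$ satisfies $H_{\eta_s}\le26\eta_s$. For $s<S$, convexity, monotonicity and (3.4) therefore give
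$$H_{\eta_s}(q^0_{k,s})\le H_{\eta_{2s}}(q^0_{k,s})\le26\eta_{2s}=104\eta_s .$$
For $s=S$ the bound $H_{\eta_s}(q^0_{k,s})\le104\eta_s$ follows from (3.4) with $\eta=1$. Thus $F(q^0_{k,s})\le2604\eta_s$. Since $F\ge0$, the call to LOCAL is legitimate. Its evaluation points satisfy $H_{\eta_s}\le3907\eta_s\le\rho\eta_s$, so they are feasible.

Let $w\in\Omega$ be any point with $H_{\eta_s}(w)\le24\eta_s$. Such a point exists by (3.4). If $d\ge50\|w-p_{k,s}\|$, then $w\in B(p_{k,s},d)$ and $F(w)\le25\eta_s$, so the test in Step 2 iii is passed. Hence the loop ends. For every such $w$,

$$d_{k,s}\le\|q^0_{k,s}-p_{k,s}\|+\eta_s+100\|w-p_{k,s}\|. \tag{3.5}$$

Since $H_{\eta_s}\ge0$ and $26/2500<1/64$, acceptance also implies

$$\|q_{k,s}-p_{k,s}\|\le d_{k,s}/8. \tag{3.6}$$

*Step 3.* We have $H_\theta(q_k)\le26\theta$ and $\|q_k-y_k\|\le\|x_k-x_{k-1}\|$. So (3.3) gives $F(q_k)\le48\theta$. The call is legitimate, and its evaluation points satisfy $H_\theta\le73\theta$ and are feasible.

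By strong convexity, the point returned lies within $\zeta\le d/4$ of the minimizer of $F$ on $\Omega\cap B(q_k,d)$. If the test is passed, that minimizer is interior to the ball, so it equals the minimizer $\hat x$ of $F$ on $\Omega$. The test is certainly passed once $d\ge4\|\hat x-q_k\|$. Thus the loop ends, $\|x_{k+1}-\hat x\|\le\zeta$, and

$$d_k\le2\sqrt{\theta/L}+8\|x_{k+1}-q_k\|. \tag{3.7}$$

Since $\Omega$ has diameter at most $2$, every $w\in\Omega$ satisfies
$$F(w)\ge F(\hat x)+\tfrac\lambda2\|w-\hat x\|^2\ge F(x_{k+1})+\tfrac\lambda2\|w-x_{k+1}\|^2-\tfrac12\lambda\zeta^2-2\lambda\zeta .$$
The error is at most $3\lambda\zeta\le8\theta/N$. This proves (3.1) at index $k$ and completes the induction.

Finally, let $x^*$ solve $(P)$. Since $aN=32$, Lemmas 3.2 and 3.1 show that the new point $z$ satisfies
$$f(z)-v\le H_\theta(z)\le H_\theta((1-\theta)x^*)+\theta\le f^*-v+3\theta.\qquad\square$$

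### 3.2. Number of evaluations

Fix a stage. For a level $s$, let $D_s=\sum_kd_{k,s}$, where $k$ runs over the $n_s=\lceil N/s\rceil$ multiples of $s$ in $[0,N)$. The next estimate is the central one. It says that the total distance assigned to a level grows only linearly with $s$, as does the length of the move that one pass certifies.

**Proposition 3.4.** *There is an absolute constant $C$ such that, in every completed stage and at every level,*
$$D_s\le Cs\big(N^{-1/2}+N\theta+\sqrt\theta\,\big).$$

*Proof.* By (3.3) and $\lambda=4\theta/a^2$,

$$\|x_k-x_{k-1}\|^2\le11a^2,\qquad\sum_{k<N}\|x_{k+1}-y_k\|^2\le11a^2. \tag{3.8}$$

Extend the sequence by $x_i=x_N$ for $i>N$, and put $c_i=x_{i+1}-2x_i+x_{i-1}$. For $i<N$ we have $c_i=(x_{i+1}-y_i)-a(x_i-x_{i-1})$. Also $c_N=x_{N-1}-x_N$, and $c_i=0$ for $i>N$. The Cauchy–Schwarz inequality gives
$$V:=\sum_{i\ge0}\|c_i\|\le\sqrt{11}\,a\,(\sqrt N+Na+1)=O(N^{-1/2}).$$

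Let $r_{k,s}=\|x_{k+s}-p_{k,s}\|$. The identity
$$x_{k+s}-p_{k,s}=\sum_{i=k}^{k+s-1}(k+s-i)c_i$$
shows that $\sum_kr_{k,s}\le sV$.

Inequality (3.5) holds for every admissible $w$, whether or not the algorithm knows it at the time. By (3.4) we may take $w=(1-\eta_s)x_{k+s}$, which gives
$$d_{k,s}\le\|q^0_{k,s}-p_{k,s}\|+101\eta_s+100r_{k,s}.$$
We bound the first term in each of the three cases of Step 2 i.

- If $s=S$, it equals $\|p_{k,S}\|\le1+r_{k,S}=\eta_S+r_{k,S}$.
- If $s<S$ and $2s$ divides $k$, then $p_{k,s}=\frac12(x_k+p_{k,2s})$. By (3.6) the term is at most $d_{k,2s}/16+2\eta_s$.
- Otherwise $p_{k-s,2s}$ and $p_{k,s}$ both predict $x_{k+s}$. The term is then at most $d_{k-s,2s}/8+r_{k-s,2s}+r_{k,s}$.

Summing over $k$, with $D_{2S}=0$, we obtain
$$D_s\le\tfrac3{16}D_{2s}+103\,(sV+n_s\eta_s).$$
Since $n_s\eta_s\le s(N\theta+\sqrt\theta)$, it follows that
$$\frac{D_s}s\le\frac38\cdot\frac{D_{2s}}{2s}+103\,(V+N\theta+\sqrt\theta).$$
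Downward induction on the level finishes the proof. □

**Theorem 3.5.** *Under A1–A3, in every dimension, Algorithm 2.2 finds an $\varepsilon$-solution with an expected number $\tilde O(\mathcal Q)$ of evaluations, all of them feasible.*

*Proof.* We add up the conditional expected costs given by Proposition 2.1. The bound on this sum holds along every run, so it also bounds the expected total.

In a given stage, all radii lie between $\min\{\theta,\sqrt{\theta/L}\}$ and $O(S)$. Hence each doubling loop has logarithmic length, and the logarithms in Proposition 2.1 are absorbed by $\tilde O$.

In Step 2 we have $\mu=5000\eta_s/d^2$. The cost of level $s$ is therefore
$$\tilde O\big(m\,n_s+mD_s\sqrt{L/\eta_s}\big)=\tilde O\big(mN+m\,(D_s/s)\sqrt{L/\theta}\big).$$
There are logarithmically many levels.

In Step 3, the choice of $q_k$ and (3.6) give
$$\|x_{k+1}-q_k\|\le\|x_{k+1}-y_k\|+d_{k,1}/8+a\|x_k-x_{k-1}\|.$$
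By (3.7) and (3.8), $\sum_kd_k=O(N\sqrt{\theta/L}+N^{-1/2}+D_1)$. Here $\mu=\lambda$, and $N\sqrt{mL/\lambda}=16\sqrt{mL/\theta}$.

With Proposition 3.4, the cost of the stage is

$$\tilde O\Big(\sqrt{mL/\theta}+m\Big[N+\sqrt{L/(\theta N)}+N\sqrt{L\theta}+\sqrt L\Big]\Big). \tag{3.9}$$

If $L\theta\le1$, then $N\asymp(L/\theta)^{1/3}$, and the first three terms in brackets are $O((L/\theta)^{1/3})$. Otherwise $N\asymp\theta^{-2/3}$, and they are $O(L^{1/2}\theta^{-1/6})$. The fourth term is always at most $L^{1/2}\theta^{-1/6}$. There are logarithmically many stages, and each has $\theta\ge\varepsilon/12$. The result follows from (1.2) and Theorem 3.3. □

## 4. Lower bounds

A *method with budget $Q$* makes at most $Q$ evaluations and then returns a point of $\Omega$. Its choices may depend in any measurable way on the earlier answers and on a random seed. It *achieves* a goal if, on every problem satisfying A1–A3 with the given $m,n,L$, it meets that goal with probability at least $3/4$. By Markov's inequality, truncating Algorithm 2.2 gives a method with budget $\tilde O(\mathcal Q)$ that achieves an $\varepsilon$-solution with feasible evaluations.

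In both theorems, $c$ and $\varepsilon_0$ are positive absolute constants, $m\ge1$, $L\ge1$ and $0<\varepsilon\le\varepsilon_0$. The dimension $n$ is assumed to exceed a fixed polynomial in $m$, $L$ and $1/\varepsilon$.

**Theorem 4.1.** *Consider a method with budget $Q$.*

*(i) If it achieves an $\varepsilon$-solution, then $Q\ge c(\sqrt{mK}+mK^{1/3})$.*

*(ii) If it achieves an $\varepsilon$-solution with at most $c\,\varepsilon^{-2/3}$ infeasible evaluations, then $Q\ge c\mathcal Q$.*

*(iii) If it is deterministic and achieves an $\varepsilon$-solution, then $Q\ge cm\sqrt K$.*

Parts (i) and (iii) adapt the arguments of [4] and [15] to $(P)$. For part (ii), each link of a chain is hidden both in a random constraint and at a random position. The position varies with the depth, so that retreating into the interior does not help. The method must either search through many pairs of constraint and position, or overshoot into infeasibility.

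*Proof.* We may assume that $Q\le m\sqrt K$, since each claimed bound is $O(m\sqrt K)$.

*The problems.* Fix a unit vector $u_0$. Let $u_1,\dots,u_T$ be a uniformly random orthonormal system orthogonal to it, with $T$ chosen below. Set
$$\Omega=\{x\in B(0,1):\langle u_0,x\rangle\le\tfrac12\},\qquad f(x)=-\langle u_0,x\rangle,\qquad\sigma(x)=1-2\langle u_0,x\rangle .$$
Thus $\sigma\ge0$ on $\Omega$. Put
$$\xi_0(x)=\frac{\langle u_0,x\rangle}{\sqrt T},\qquad\xi_t(x)=\langle u_t,x\rangle\ \ (t\ge1),\qquad\alpha=\frac1{16T^{3/2}},\qquad\psi(b)=\frac L{32}\,b_+^2 ,$$
where $b_+=\max\{b,0\}$. Given $\chi\in\{0,1\}$, numbers $\gamma_t\in[\frac12,1]$ and nonempty sets $J_t\subset\{1,\dots,m\}$, define
$$b_t=\xi_{t-1}-\xi_t-\gamma_t(\alpha+\chi\sigma),\qquad g_j=-\sigma+\sum_{t:\,j\in J_t}\psi(b_t).$$
We call $\psi(b_t)$ *link* $t$. When $\chi=1$, the sets $J_t$ will be distinct singletons.

These problems satisfy A1–A3. Indeed, $\psi'$ is $L/16$-Lipschitz. If $\chi=0$, then $\sum_t\langle\nabla b_t,w\rangle^2\le4\|w\|^2$ for all $w$. If $\chi=1$, each constraint has at most one link, and $\|\nabla b_t\|^2\le10$. Moreover $g_j(0)=-1$. The point $\frac12u_0+\frac1{2\sqrt T}\sum_{t\ge1}u_t$ is feasible, so $f^*=-\frac12$.

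At an $\varepsilon$-solution we have $\sigma\le2\varepsilon$, and hence $\sum_{t:\,j\in J_t}(b_t)_+^2\le64/K$ for each $j$. It follows that $\sum_t(b_t)_+^2\le64R/K$. Here we may always take $R=\min\{m,T\}$, and we may take $R=2$ if every $J_t$ has at least $m/2$ elements. Suppose that

$$T^2R\le K/4096,\qquad2\chi\varepsilon\le\alpha. \tag{4.1}$$

Then $\sum_t(b_t)_+\le1/(8\sqrt T)$. Also $\xi_0\ge3/(8\sqrt T)$. Summing the definitions of the $b_t$, we find that every $\varepsilon$-solution satisfies

$$\xi_T\ge\frac3{8\sqrt T}-2T\alpha-\frac1{8\sqrt T}=\frac1{8\sqrt T}>\alpha. \tag{4.2}$$

*A simulated run.* We divide the run into phases $1,\dots,T$, by rules given below. During phase $t$, answers are computed using links $1,\dots,t-1$ only. The one exception is the evaluation that ends the phase, which is answered using links $1,\dots,t$. After phase $T$ all links are used. The rule for ending phase $t$ will not involve $u_t,\dots,u_T$. The returned point is assigned to the phase in progress, if there is one.

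The points of phases $1,\dots,t$ are thus determined by $u_1,\dots,u_{t-1}$ and by random choices independent of all the $u_i$. Given these, $u_t$ is uniform on the unit sphere of a subspace of dimension $n-t$. Each such point therefore satisfies $\mathbb E\,\xi_t^2\le1/(n-T)$.

Let $I=1$ in parts (i) and (iii). In part (ii), $I$ is an integer defined below. Let $\mathcal G$ be the event that
$$|\xi_t(x)|\le\frac\alpha{8I}\quad\text{for every }t\text{ and every point }x\text{ of phases }1,\dots,t.$$
By Chebyshev's inequality and a union bound, $\Pr(\mathcal G)\ge19/20$ when $n$ is polynomially large.

On $\mathcal G$, a point of phase $t$ has $b_{t'}\le\alpha/4-\alpha/2<0$ for all $t'>t$. In each case below, link $t$ also contributes nothing, on $\mathcal G$, to the true answer to an evaluation in phase $t$ that does not end the phase. By induction, the simulated run and the true run then coincide on $\mathcal G$. By (4.2), on $\mathcal G$ the method can return an $\varepsilon$-solution only after ending all $T$ phases.

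*Part (i).* Take $\chi=0$, $\gamma_t=\frac12$ and
$$T=\Big\lfloor\max\big\{(K/4096)^{1/3},\ (K/(4096m))^{1/2}\big\}\Big\rfloor,$$
so that (4.1) holds. Let the $J_t$ be independent uniform singletons. Phase $t$ ends at its first evaluation of the constraint in $J_t$.

Call a phase *cheap* if it ends within $m/2$ evaluations. Condition on the seed, the vectors $u_i$ and the earlier links. Until phase $t$ ends, its evaluations follow a fixed list, so it is cheap with probability at most $1/2$. By Markov's inequality, with probability at least $1/3$, at least $T/4$ phases are not cheap.

Since $\frac23+\frac14+\frac1{20}<1$, this event occurs together with $\mathcal G$ and with the success of the method with positive probability. Hence $Q\ge mT/8$, which proves (i).

*Part (ii).* Let $T=\lfloor(32\varepsilon)^{-2/3}\rfloor$. If $L\varepsilon<256$ or $m<2T$, the claim follows from (i), because
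$$mL^{1/2}\varepsilon^{-1/6}=mK^{1/3}(L\varepsilon)^{1/6}=\sqrt{mK}\,(m\varepsilon^{2/3})^{1/2}.$$
Otherwise take $\chi=1$ and $I=\lfloor\sqrt{L\varepsilon}/16\rfloor\ge1$. Then $\alpha\ge2\varepsilon$ and $T^3\le K/4096$, so (4.1) holds.

Divide $(\frac12,1]$ into $I$ disjoint half-open *windows* of length $1/(2I)$. For each $t$, choose one constraint uniformly among those not yet used, and let it form $J_t$. Independently choose a uniform window, and let $\gamma_t$ be its midpoint.

In phase $t$, the *position* of a point $x$ is $\xi_{t-1}(x)/(\alpha+\sigma(x))$. The phase ends at its first evaluation of one of two kinds:

- a *hit*, which evaluates the constraint in $J_t$ at a position inside the chosen window;
- an *overshoot*, which evaluates any function at a position above the chosen window.

On $\mathcal G$, a position below the window gives
$$b_t\le-\frac{\alpha+\sigma}{4I}+\frac\alpha{8I}<0.$$
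So link $t$ does not affect the evaluations that fail to end the phase, as required. On $\mathcal G$, an overshoot gives $b_t>(\alpha+\sigma)/(8I)$, and hence
$$\psi(b_t)>\frac{L(\alpha+\sigma)^2}{2048I^2}\ge\frac{L\alpha}{512I^2}\,\sigma\ge\sigma .$$
Thus an overshoot is infeasible, whatever the depth $\sigma$ at which it occurs.

Now call a phase cheap if it ends with a hit within $mI/4$ evaluations. Under the same conditioning as before, the pair of constraint and window is uniform over at least $mI/2$ possibilities. Each evaluation in the fixed list is a hit for at most one of them. So a phase is cheap with probability at most $1/2$.

As in (i), there is a successful run in $\mathcal G$ with at least $T/4$ phases that are not cheap. Each of these contains either an infeasible evaluation or more than $mI/4$ evaluations. For $c$ small enough, a successful run has at most $T/8$ infeasible evaluations. Therefore $Q\ge mTI/32$, which is of order $mL^{1/2}\varepsilon^{-1/6}$. Together with (i), this proves (ii).

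*Part (iii).* Take $\chi=0$, $\gamma_t=\frac12$ and $T=\lfloor\sqrt{K/8192}\rfloor$. Each phase lasts $\lfloor m/2\rfloor+1$ evaluations, unless the method stops earlier. Let $J_t$ consist of the constraints that do not occur among the first $\lfloor m/2\rfloor$ evaluations of phase $t$. Then $|J_t|\ge m/2$, so (4.1) holds with $R=2$. Any choice of the $u_t$ in $\mathcal G$ defines a problem on which the method must end all phases. Hence $Q\ge mT/2$. □

The scouts of Algorithm 2.2 may have much larger objective values than points evaluated before them. The next theorem shows that large increases cannot be avoided.

**Theorem 4.2.** *Let $L\varepsilon\ge1$ and $\omega\ge\varepsilon$. Suppose that a method with budget $Q$ achieves the following goal: it returns an $\varepsilon$-solution, all its evaluations are feasible, and $f(x')\le f(x)+\omega$ whenever $x$ and $x'$ are evaluation points and $x'$ is the later one. Then $Q\ge cm\sqrt{L/\omega}$.*

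*Proof.* Let $I=\lfloor\sqrt{L/\omega}/400\rfloor$. If $I=0$, the claim follows from Theorem 4.1(i). Otherwise suppose, for a contradiction, that $Q\le mI/2$.

Keep $\Omega,f,\sigma,\psi$ as above, write $\xi=\xi_1$, and let
$$g_j=-\sigma+\psi\big(20\varepsilon(1-2\xi)-\sigma\big),\qquad j=1,\dots,m.$$
Assumptions A1–A3 hold, and $(u_0+u_1)/2$ is optimal. An $\varepsilon$-solution has $\sigma\le2\varepsilon$ and
$$20\varepsilon(1-2\xi)\le2\varepsilon+8\sqrt{\varepsilon/L}\le10\varepsilon,$$
so it has $\xi\ge\frac14$.

Count the returned point as the last point of the run. Answers at points with $\sigma\ge60\varepsilon$ do not depend on $u_1$. So, for large $n$ and with probability at least $11/12$, all points up to and including the first with $\sigma<60\varepsilon$ have $\xi\le\frac18$. With probability at least $2/3$, this holds and the method also meets its goal. Since $\sigma=1+2f$, every point of such a run with $\xi>\frac18$ has $\sigma\le62\omega$.

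Put $\kappa_i=\frac18+\frac i{8I}$. For each pair $(j,i)$ with $1\le j\le m$ and $0\le i<I$, form a modified problem by adding $\psi(\xi-\kappa_i)$ to $g_j$. It still satisfies A1–A3.

Consider a run of the kind just described. For at least half of the pairs, $g_j$ is never evaluated at a point with $\kappa_i<\xi<\kappa_{i+1}$. For such a pair, the run on the modified problem is identical until it reaches the first point with $\xi\ge\kappa_{i+1}$. That point exists because $\kappa_{i+1}\le\frac14$. There the modified constraint is at least
$$-62\omega+\frac L{2048I^2}>0.$$
So the method fails with probability at least $1/3$ on a randomly chosen modified problem, which is a contradiction. □

For $L\varepsilon\ge1$ and $m\ge\varepsilon^{-2/3}$, it follows that every feasible method with budget $\tilde O(\mathcal Q)$ must allow the objective to rise by $\varepsilon^{1/3}$, up to logarithms. This is far more than the accuracy sought.

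## 5. Two simple extensions

### 5.1. Feasible iterates with unrestricted evaluations

To attribute the factor $(1+L\varepsilon)^{1/6}$ to feasibility, we need an upper bound without it for the same class of problems. Removing the scouts provides one, with the same term $mK^{1/3}$ as in [5].

**Proposition 5.1.** *Under A1–A3, if evaluations are allowed anywhere in $\Omega$, an $\varepsilon$-solution can be found with $\tilde O(\sqrt{mK}+mK^{1/3})$ expected evaluations. The iterates $x_k$ remain feasible.*

*Proof.* Omit Step 2, take $N=32\lceil(L/\theta)^{1/3}\rceil$, and let $q_k$ be the projection of $y_k$ on $\Omega$. In Step 3 ii, form a model of $F$ by linearizing $f$ and the $g_j$ at $q_k$. Start LOCAL at the minimizer of this model on $\Omega\cap B(q_k,d)$. On that set the model underestimates $F$ by at most $\rho Ld^2/2$, so this number can serve as $\Gamma$.

The proofs of (3.1), (3.3), (3.7) and (3.8) are unchanged. Now $\|x_{k+1}-q_k\|\le\|x_{k+1}-y_k\|$, so $\sum_kd_k=O(N\sqrt{\theta/L}+N^{-1/2})$. Hence (3.9) holds without the last two terms in brackets. □

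The extra cost in (1.2) is therefore caused by the trial points, and not by the feasibility of the iterates.

### 5.2. Constrained minimax problems

Let $f=\max\{f_1,\dots,f_{m_0}\}$, where each $f_i$ is convex with $L$-Lipschitz gradient, and keep the other assumptions. In $H_\eta$, replace the term for $f$ by one term for each $f_i$, and take $\tau=\eta/\log(m+m_0+1)$.

Inequality (2.1) remains valid. The arguments of §3 use only the convexity of $f$, and the appendix uses only the convexity and smoothness of the individual terms. Theorem 3.5 therefore holds with $m+m_0$ in place of $m$. By Theorem 4.1, the resulting bound is tight up to logarithms, in high dimension, when $m_0=O(m)$.

## 6. Concluding remarks

For smooth convex problems in high dimension, (1.2) gives, up to logarithms, the number of evaluations needed when all of them must be feasible. For large $m$ and small $\varepsilon$, this is polynomially less than one pass per iteration of an accelerated gradient method. The saving requires randomization and, when $L\varepsilon\ge1$, large temporary increases in the objective. Tolerating a few infeasible evaluations does not lower the cost.

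The results concern evaluation counts only. Each sampled evaluation is followed by a convex subproblem, and we have not tested the algorithm numerically. We do not know the exact logarithmic factors, the complexity in low dimension, or the trade-off when many more than $\varepsilon^{-2/3}$ infeasible evaluations are allowed.

## Appendix

### Proof of Lemma 3.2

Take $w=x_k$ in (3.1), and use $\|x_k-y_k\|\le\|x_k-x_{k-1}\|$. Summing over the iterations gives (3.2).

Next put $z_k=x_{k-1}+(x_k-x_{k-1})/a$. Then $z_0=x_0$ and
$$y_k=(1-a)x_k+az_k,\qquad x_{k+1}=(1-a)x_k+az_{k+1}.$$
Write $\Delta_k=G(x_k)-G(u)$. With $w=(1-a)x_k+au$, convexity and (3.1) give
$$\Delta_{k+1}+\tfrac{\lambda a^2}2\|u-z_{k+1}\|^2\le(1-a)\Delta_k+\tfrac{\lambda a^2}2\|u-z_k\|^2+\tfrac\Gamma{2N}.$$
Summing, we get $a\sum_{k<N}\Delta_k\le\Gamma+\Gamma/2+\Gamma/2$, which proves the last claim. □

### Proof of Proposition 2.1

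Write $h_0=f-v$, $h_j=\rho(g_j+\eta)$, $M=m+1$ and $\Lambda=\rho L$. Each $h_j$ is convex with $\Lambda$-Lipschitz gradient. We first treat a set so small that all linearization errors on it are at most $\tau$.

**Lemma A.1.** *Let $U\subset\Omega$ be compact and convex with $\Lambda(\operatorname{diam}U)^2\le2\tau$. Let $q'\in U$ and $\delta'>0$. Let $\phi$ be a quadratic whose Hessian has all eigenvalues at least $\lambda\ge\Lambda/M$, and put $\Phi=H_\eta+\phi$. With an expected number $O(M\log(2+M\tau/\delta'))$ of evaluations, one can find $x\in U$ such that*
$$\Phi(x)+\tfrac\lambda2\|w-x\|^2\le\Phi(w)+\delta'\qquad\text{for all }w\in U.$$
*Every evaluation point lies in $U$ and satisfies $\Phi\le\Phi(q')+\tau$.*

*Proof.* Maintain affine functions $\ell_j$, initially the linearizations of the $h_j$ at $q'$, and repeat the following steps.

1. Let $x$ minimize $\Psi=\tau\log\sum_j\exp(\ell_j/\tau)+\phi$ on $U$. Let $\pi$ be the probability vector with $\pi_j$ proportional to $\exp(\ell_j(x)/\tau)$.
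2. At every $M$th repetition, evaluate all the functions at $x$, and return $x$ if $\Phi(x)-\Psi(x)\le\delta'$.
3. Draw one index $j$ with probability $(1+M\pi_j)/(2M)$, and evaluate $h_j$ at $x$. With $\beta_j=1/(2+2M\pi_j)$, replace $\ell_j$ by
$$(1-\beta_j)\ell_j+\beta_j\big(h_j(x)+\langle\nabla h_j(x),\cdot-x\rangle\big).$$

Each $\ell_j$ is a convex combination of linearizations at points of $U$. So $\ell_j\le h_j$ on $\mathbb R^n$, and $h_j-\ell_j\le\tau$ on $U$. Consequently $\Psi\le\Phi\le\Psi+\tau$ on $U$, and
$$\Phi(x)\le\Psi(x)+\tau\le\Phi(q')+\tau .$$
Strong convexity gives $\Phi(w)\ge\Psi(w)\ge\Psi(x)+\frac\lambda2\|w-x\|^2$ on $U$. Thus the stopping test implies the required inequality.

It remains to count the repetitions. Put $e_j=h_j(x)-\ell_j(x)\in[0,\tau]$. Since $\exp(t)\le1+2t$ on $[0,1]$,

$$\Phi(x)-\Psi(x)=\tau\log\sum_j\pi_j\exp(e_j/\tau)\le2\sum_j\pi_je_j. \tag{A.1}$$

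The function $h_j-\ell_j$ is nonnegative and has a $\Lambda$-Lipschitz gradient. Its gradient $\nu_j$ at $x$ therefore satisfies $\|\nu_j\|^2\le2\Lambda e_j$.

Let $\Psi^+$ be the model after index $j$ is drawn. Bound the log-sum-exp function below by its tangent at the old values $(\ell_i(x))_i$, and use the optimality of $x$. For $w\in U$ this gives
$$\begin{aligned}\Psi^+(w)&\ge\Psi(x)+\tfrac\lambda2\|w-x\|^2+\pi_j\beta_j\big(e_j+\langle\nu_j,w-x\rangle\big)\\&\ge\Psi(x)+\pi_j\beta_je_j\,(1-\pi_j\beta_j\Lambda/\lambda)\ \ge\ \Psi(x)+\tfrac12\pi_j\beta_je_j.\end{aligned}$$
Averaging over $j$ and using (A.1), we obtain

$$\mathbb E\Big[\min_U\Psi^+\Big]-\min_U\Psi\ \ge\ \frac1{8M}\sum_j\pi_je_j\ \ge\ \frac{\Phi(x)-\Psi(x)}{16M}. \tag{A.2}$$

Consider the process continued without stopping. The quantity $\min_U\Phi-\min_U\Psi$ is nonnegative, is initially at most $\tau$, and never exceeds $\Phi(x)-\Psi(x)$. By (A.2), its expectation after $i$ repetitions is at most $\tau\exp(-i/(16M))$. Applying (A.2) again, the expectation of $\Phi(x)-\Psi(x)$ is at most $16M$ times that amount.

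By Markov's inequality, the $r$th test fails with probability $O\big((M\tau/\delta')\exp(-r/16)\big)$. There are $O(M)$ evaluations between consecutive tests, and the bound on the expected cost follows. □

We now define LOCAL, with parameters $a,\lambda,N$ of its own:
$$\frac1a=\Big\lceil1+d\sqrt{\Lambda/\tau}+\sqrt{2\Lambda/(M\mu)}\Big\rceil,\qquad\lambda=\frac\mu{2a^2},\qquad N=\frac4a.$$
It works in rounds $i=0,1,\dots$. Round $i$ starts from a point $x_0=x_{-1}$ with
$$F(x_0)\le F(q),\qquad F(x_0)-\min_WF\le\Gamma_i:=2^{-i}\Gamma.$$
In round $0$ this point is $q$. If $\Gamma_i\le\delta$, the procedure evaluates $F(x_0)$ and returns $x_0$.

Otherwise, for $k<N$, it forms $y_k$ as in Lemma 3.2 and obtains $x_{k+1}$ from Lemma A.1 with
$$U=(1-a)x_k+aW,\qquad q'=x_k,\qquad\Phi=F+\tfrac\lambda2\|\cdot-y_k\|^2,\qquad\delta'=\frac{\Gamma_i}{2N}.$$
The choice of $a$ ensures that $\Lambda(\operatorname{diam}U)^2\le\tau$ and $\lambda\ge\Lambda/M$. The next round starts from the iterate with the least value of $F$.

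Let $u$ minimize $F$ on $W$. Strong convexity gives $\|x_0-u\|\le D:=\sqrt{2\Gamma_i/\mu}$, and with this $D$ we have $\lambda=\Gamma_i/(aD)^2$. The set $U\subset W$ contains both $x_k$ and $(1-a)x_k+au$. So Lemma 3.2 applies, and the best iterate has error at most $2\Gamma_i/(aN)=\Gamma_i/2$. This proves (i).

By Lemma A.1 and (3.2), every evaluation point $x'$ satisfies
$$F(x')\le F(x_k)+\tfrac\lambda2\|x_k-y_k\|^2+\tau\le F(q)+\Gamma/2+\eta,$$
which is (ii).

Finally, there are $O(\log(2+\Gamma/\delta))$ rounds. Each uses Lemma A.1 at most $N$ times, with $\delta'\ge\delta/(2N)$. Since $MN=O\big(E\sqrt{\log(m+2)}\big)$, part (iii) follows. □
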